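# Learning to Rank from Incomplete Rankings: A Short Proof of Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Migali, Genalti, Metelli and Mussi (2026) proved that their PIRATE algorithm identifies the ordered top-$k$ items from positionally censored rankings, with a sample complexity that is optimal up to logarithmic factors. Their proof of correctness, of the upper bound and of the lower bound uses twelve lemmas. We give a self-contained proof of all three statements with one lemma and the inequalities of Markov, Jensen and Cauchy–Schwarz. The algorithm and the class of instances are unchanged. The shorter proof also lowers the leading constant of the upper bound from $128$ to $28$, and extends the lower bound from identification rates at most $1/(6n^3)$ to rates at most $1/2$.

## 1. Introduction

People who state *preferences* seldom order all the alternatives. They may name a favorite, or only the few items they like most and least. Whether a comparison is reported then depends on where the two items stand in a ranking that the learner never sees. Migali et al. (2026) model this dependence by *positional censoring*. Their main result is that one parameter, the bottleneck identification rate $c_k^*$, governs the cost of learning the top $k$ items with error probability $\delta$. Their PIRATE algorithm uses $O\big(\ln(n/(c_k^*\delta))/c_k^*\big)$ samples in expectation, and every learner needs $\Omega(\ln(1/\delta)/c_k^*)$ samples on some instance with that rate.

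The original upper bound controls separately how often a pair is compared and how accurate its empirical win rate is. It then solves for a time at which both are adequate, and estimates the tail beyond that time. The original lower bound develops a change of measure at a stopping time, and locates a hard instance by continuity.

**Research Goal.** We address the following question.

> *Does the near-optimality of PIRATE follow, at full strength, from direct moment calculations?*

**Summary of Contributions.** The answer is yes, and it rests on three changes.

- We *average* over the number of comparisons of a pair instead of proving that it concentrates. The identification rate then appears directly in the exponent (Section 4.2).
- We *count* the rounds in which PIRATE can fail to stop, and apply Jensen's inequality. This needs no threshold time and no separate proof of termination (Section 4.2).
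- We prove the lower bound on an explicit Mallows instance whose likelihood ratio takes two values. Cauchy–Schwarz at a fixed horizon then suffices (Section 4.3).

Sections 2 and 3 recall the model, and Section 5 compares the two proofs. Appendix A discusses related works and credits the ideas we reuse. Appendix B contains the complete proofs.

## 2. Preliminaries

### 2.1. Notation

We write $[\![l,n]\!]=\{l,\dots,n\}$ and $[\![n]\!]=[\![1,n]\!]$. The set of permutations of $[\![n]\!]$ is $S_n$, the identity is $e$, and $\tau_{l,m}$ is the transposition of $l$ and $m$. The number of pairs $l<m$ with $\pi(l)>\pi(m)$ is $\operatorname{inv}(\pi)$. An empty minimum equals $+\infty$.

### 2.2. Ranking Models

A *ranking model* is a distribution $\rho$ on $S_n$. The value $\pi(l)$ is the position of label $l$, and position $1$ is the best.

**Definition 2.1** (Strict Complete Consensus; Critchlow et al., 1991; Migali et al., 2026)**.** The model $\rho$ has *strict complete consensus* with respect to $e$ if $\rho(\pi)>\rho(\pi\circ\tau_{l,m})$ whenever $l<m$ and $\pi(l)<\pi(m)$.

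## 3. Problem Formulation

The definitions in this section are those of Migali et al. (2026).

### 3.1. Positional Censoring

A *positional censorship mechanism* is a nonempty strict partial order $\prec_{\rm pos}$ on $[\![n]\!]$ in which $r\prec_{\rm pos}s$ implies $r<s$. It lists the pairs of positions whose occupants are compared. *Full-ranking feedback* is the mechanism containing every pair $r<s$.

### 3.2. Setting

An instance $\xi=(\mathcal I,\rho,\psi,\ell^*,k)$ consists of a set $\mathcal I$ of $n\ge2$ items, a ranking model $\rho$, a distribution $\psi$ on mechanisms, a bijection $\ell^*:\mathcal I\to[\![n]\!]$, and an integer $k\in[\![n]\!]$. The target is $(i_1^*,\dots,i_k^*)$, where $i_l^*$ is the item with label $l$. The class $\mathcal E$ contains the instances in which $\rho$ satisfies Definition 2.1 and has full support.

Rounds are i.i.d. In each round, $\pi\sim\rho$ and ${\prec_{\rm pos}}\sim\psi$ are drawn independently, and the learner sees the relation
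$$i\prec_{\rm obs}j\iff \pi(\ell^*(i))\prec_{\rm pos}\pi(\ell^*(j)).$$
Given $k$, $\delta$ and the observations so far, a learner Alg either continues or returns $k$ distinct items in order. Let $T_{\rm Alg}\ge1$ be the round in which it returns.

**Definition 3.1** ($\delta$-Correctness and Sample Complexity)**.** A learner is *$\delta$-correct* if, for all $\delta\in(0,1]$ and $\xi\in\mathcal E$, it stops almost surely and returns the target with probability greater than $1-\delta$. Its *sample complexity* is $S_\xi^{(\delta)}(\mathrm{Alg})=\mathbb E_\xi[T_{\rm Alg}]$.

Put $p_{l,m}=\mathbb P_\xi[i_l^*\prec_{\rm obs}i_m^*]$. The *identification rates* and the *bottleneck identification rate* are
$$c_{l,m}=\frac{(p_{l,m}-p_{m,l})^2}{p_{l,m}+p_{m,l}},\qquad
c_k^*=\min\Big\{\min_{m\in[\![2,k]\!]}c_{m-1,m},\ \min_{m\in[\![k+1,n]\!]}\ \max_{l\in[\![k,m-1]\!]}c_{l,m}\Big\}.\tag{1}$$
Lemma B.1 shows that they are well defined and lie in $(0,1]$.

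## 4. The PIRATE Algorithm: $\delta$-Correctness and Near-Optimality

We state the three parts of the result of Migali et al. (2026), keeping their theorem numbers.

### 4.1. Algorithm

After $T$ rounds, let $w_{i,j}$ be the number of observations with $i\prec_{\rm obs}j$, and set
$$N_{i,j}=w_{i,j}+w_{j,i},\qquad Z_{i,j}=\frac{w_{i,j}-w_{j,i}}{\sqrt{N_{i,j}}},\qquad L_T=\ln\frac{3Tn}{\delta},$$
with $Z_{i,j}=0$ if $N_{i,j}=0$.

**Algorithm 1** (PIRATE, round $T$; Migali et al., 2026)**.**

1. Form the directed graph on $\mathcal I$ with edge set $E_T=\{(i,j):Z_{i,j}>2\sqrt{L_T}\}$.
2. Compute the out-degree $d(i)$ of each item in the transitive closure of this graph.
3. If the $k$ largest out-degrees are $n-1,\dots,n-k$, return the corresponding items in this order. Otherwise continue.

The original edge test is $w_{i,j}/N_{i,j}-b>w_{j,i}/N_{i,j}+b$ with $b=\sqrt{L_T/N_{i,j}}$, and it adds no edge when $N_{i,j}=0$. Step 1 is this test multiplied by $\sqrt{N_{i,j}}$.

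**Theorem 4.1** ($\delta$-Correctness)**.** *PIRATE is $\delta$-correct.*

### 4.2. Sample Complexity Upper Bound

Formula (1) selects a tree of $n-1$ edges, each with rate at least $c_k^*$. PIRATE can continue past a round only if some edge points the wrong way or some tree edge is missing. The expected number of rounds of the first kind is less than $\delta$, which also gives correctness. Rounds of the second kind become exponentially unlikely, so their number has a finite exponential moment. Jensen's inequality turns that moment into the following bound.

**Theorem 4.2** (Sample Complexity Upper Bound)**.** *For all $\delta\in(0,1]$ and $\xi\in\mathcal E$,*
$$S_\xi^{(\delta)}(\mathrm{PIRATE})\le\frac{28}{c_k^*}\ln\frac{27n}{c_k^*\sqrt\delta}\le\frac{128}{c_k^*}\ln\frac{96n}{c_k^*\delta}.$$

The rightmost expression is the original bound.

### 4.3. Sample Complexity Lower Bound

In a Mallows model with full-ranking feedback, all adjacent pairs have the same identification rate, and this rate equals $c_k^*$ for every $k$. We can therefore write down an instance with a prescribed rate. Exchanging its two best items changes the target, but changes the probability of each observation only by a fixed factor or its inverse.

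**Theorem 4.3** (Sample Complexity Lower Bound)**.** *For all $n\ge2$, $k\in[\![n]\!]$ and $c\in(0,1/2]$, there is an instance $\xi\in\mathcal E$ with $n$ items and $c_k^*=c$ such that, for every $\delta$-correct learner and every $\delta\in(0,1/2)$,*
$$S_\xi^{(\delta)}(\mathrm{Alg})\ge\frac1{16c}\ln\frac1{4\delta}.$$

The original theorem gives the same bound for the supremum over such instances, when $c\le1/(6n^3)$.

## 5. Comparison with the Original Analysis

Table 1 lists what each proof needs.

*Table 1.* Ingredients of the two proofs. Lemma numbers in the middle column refer to Migali et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| Testing one pair | Confidence intervals (E.1), concentration of the number of comparisons (E.2), a refined Pinsker inequality (F.3) | One exponential bound, used twice |
| Expected stopping time | Solving $T\ge a\ln(bT)$ (F.8), splitting a tail sum there, bounding the remainder (F.9) | Jensen's inequality |
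| Termination | Strong law of large numbers (E.3) | Implied by the finite mean |
| Stopping rule | Correctness (E.4), optimal arborescences (F.5), characterization of stopping (F.6, F.7) | Two direct implications |
| Change of measure | Stopped likelihood ratios and Wald's identity (E.5), a binary divergence estimate (F.4) | Markov and Cauchy–Schwarz |
| Instance with a given rate | Monotonicity of the rates, continuity, intermediate value theorem | An explicit formula |

**Remark 5.1.** Our proof of Theorems 4.1 and 4.2 does not use full support. This is compatible with the non-learnability example in Theorem D.2 of Migali et al. (2026), a point mass on $S_3$, because that model also violates strict complete consensus.

## 6. Conclusions

The correctness and sample complexity of PIRATE follow from one exponential bound and a count of bad rounds. The lower bound follows from one second moment. Consequences that Migali et al. (2026) draw from the statement of Theorem 4.2, such as their factorized bound, inherit the smaller constants.

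## References

Alovisetti, D., Mussi, M., and Metelli, A. M. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Caragiannis, I., Procaccia, A. D., and Shah, N. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4(3), 2016.

Critchlow, D. E., Fligner, M. A., and Verducci, J. S. Probability models on rankings. *Journal of Mathematical Psychology*, 35, 1991.

Fahandar, M. A., Hüllermeier, E., and Couso, I. Statistical inference for incomplete ranking data: The case of rank-dependent coarsening. *ICML*, 2017.

Goldberger, M. and Rudi, N. Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

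Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Mallows, C. L. Non-null ranking models. I. *Biometrika*, 44, 1957.

Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5:623–648, 2004.

Migali, C., Genalti, G., Metelli, A. M., and Mussi, M. Learning to rank from incomplete rankings. *ICML*, PMLR 306, 2026.

Tang, W. Mallows ranking models: Maximum likelihood estimate and regeneration. *ICML*, 2019.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Related Works

**Positional Censoring.** The model, the algorithm and the original theorems are due to Migali et al. (2026), who generalize the rank-dependent coarsening of Fahandar et al. (2017). Theirs is the only earlier proof that we know. From it we keep the comparison of $p_{l,m}$ with $p_{m,l}$, the conditioning on the number of comparisons, the greedy choice of tree, the reading of ranks from out-degrees, and the exchange of two labels in the lower bound. Their lower-bound proof adapts Kaufmann et al. (2016). It also shows that Plackett–Luce instances with winner feedback are hard, a fact outside the theorem's statement that we do not reprove.

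**Other Identification Problems.** Alovisetti et al. (2026) study approximate ranking in log-concave random utility models. Goldberger and Rudi (2026) obtain asymptotically optimal top-$k$ identification from actively chosen pairs. These settings differ from general positional censoring.

**Mallows Models.** Our hard instance uses the model of Mallows (1957), whose consensus property is classical (Critchlow et al., 1991). Caragiannis et al. (2016) bound the number of full rankings needed to recover its center. Tang (2019, Section 3.3) uses the same exchange of labels $1$ and $2$ to bound the error of the maximum likelihood estimator from below.

**Proof Techniques.** The individual tools are standard, and our contribution is the shorter route that they give together. The moment bound in Lemma B.1 is the two-point case of Hoeffding's lemma (Hoeffding, 1963). Summing the probabilities of bad rounds is common in pure exploration (e.g., Kalyanakrishnan et al., 2012). Our use of Jensen's inequality is the usual device for maximal inequalities (Boucheron et al., 2013, Section 2.5). Truncating a stopping time by Markov's inequality follows Mannor and Tsitsiklis (2004), and the second-moment comparison is a form of the two-point $\chi^2$ method (Tsybakov, 2009, Chapter 2).

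## B. Analysis of the PIRATE Algorithm and Proof of the Lower Bound

In Sections B.1 and B.2 we name the items by their labels, so that $i_l^*=l$.

### B.1. Concentration

**Lemma B.1** (Errors of the Edge Test)**.** *Let $l<m$. Then $0<c_{l,m}\le1$ and, for every $T\ge1$,*
$$\mathbb P[(m,l)\in E_T]\le e^{-2L_T},\qquad \mathbb P[(l,m)\notin E_T]\le e^{L_T-c_{l,m}T/7}.$$

*Proof.* Pairing $\pi$ with $\pi\circ\tau_{l,m}$ gives
$$p_{l,m}-p_{m,l}=\sum_{\pi:\,\pi(l)<\pi(m)}\big(\rho(\pi)-\rho(\pi\circ\tau_{l,m})\big)\,\mathbb P_\psi[\pi(l)\prec_{\rm pos}\pi(m)].$$
The first factor is always positive by consensus. The second is positive for some $\pi$, because mechanisms are nonempty. Hence $f=p_{l,m}+p_{m,l}$ and $g=(p_{l,m}-p_{m,l})/f$ lie in $(0,1]$, and so does $c_{l,m}=fg^2$.

Write $N=N_{l,m}$ and $Z=Z_{l,m}$. Given the set of rounds in which the pair is compared, $w_{l,m}-w_{m,l}$ is a sum of $N$ independent copies of a sign $X\in\{-1,1\}$ with mean $g$. The function $\Lambda(u)=\ln\mathbb E e^{-uX}$ has $\Lambda(0)=0$, $\Lambda'(0)=-g$ and $\Lambda''=1-(\Lambda')^2\le1$. Thus $\Lambda(u)\le u^2/2-gu$. Markov's inequality applied to $e^{-sZ}$ now gives, for $s\ge0$ and $z\in\mathbb R$,
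$$\mathbb P[Z\le z\mid N]\le\exp\big(sz+s^2/2-sg\sqrt N\big).\tag{2}$$
This also holds when $N=0$, since then $Z=0$.

The edge $(m,l)$ is present exactly when $Z<-2\sqrt{L_T}$. Taking $s=-z=2\sqrt{L_T}$ in (2) proves the first bound.

The edge $(l,m)$ is absent exactly when $Z\le2\sqrt{L_T}$. Take $z=2\sqrt{L_T}$ and $s=g\sqrt N/3$. Since $sz\le L_T+s^2$, the exponent in (2) is at most $L_T-3s^2/2=L_T-g^2N/6$. Averaging over $N\sim\mathrm{Bin}(T,f)$ yields
$$\mathbb P[(l,m)\notin E_T]\le e^{L_T}\big(1-f(1-e^{-g^2/6})\big)^T\le e^{L_T-fg^2T/7}.$$
The last step uses $1-e^{-g^2/6}\ge g^2/(6+g^2)\ge g^2/7$, a consequence of $e^x\ge1+x$. $\square$

### B.2. Proof of Theorems 4.1 and 4.2

Write $c=c_k^*$. Give each $m\ge2$ a parent $h(m)<m$. For $m\le k$, let $h(m)=m-1$. For $m>k$, let $h(m)$ maximize $c_{l,m}$ over $l\in[\![k,m-1]\!]$. By (1), every *tree edge* $(h(m),m)$ has rate at least $c$.

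Define $E_T$ for all $T$, including the rounds after PIRATE stops. Let $R_T$ be the indicator that $E_T$ contains a *reversed* edge, that is, an edge $(m,l)$ with $m>l$. Let $M_T$ be the indicator that some tree edge is *missing* from $E_T$. Put $R=\sum_{T\ge1}R_T$ and $M=\sum_{T\ge1}M_T$.

*The stopping rule.* Suppose $R_T=0$, so that $d(l)\le n-l$ for every $l$. If PIRATE returns $(v_1,\dots,v_k)$ in this round, then $d(v_r)=n-r$ forces $v_r\le r$. The $v_r$ are distinct, so $v_r=r$ for every $r$ and the output is correct.

Suppose also $M_T=0$. The chain of parents from any $m$ cannot skip an element of $[\![k]\!]$, so each $l\le k$ reaches every $m>l$. Thus $d(l)=n-l$ for $l\le k$, all other out-degrees are below $n-k$, and the stopping test succeeds. Every round before the last therefore has $R_T+M_T\ge1$. We have shown that
$$\mathbb P[\text{wrong output}]\le\mathbb E R,\qquad T_{\rm PIRATE}\le1+R+M.\tag{3}$$

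*Reversed edges.* Lemma B.1 and a union bound give
$$\mathbb ER\le\binom n2\sum_{T\ge1}\frac{\delta^2}{9T^2n^2}\le\frac{\delta^2}{9}<\delta.\tag{4}$$

*Missing edges.* Let $a=c/14$. Lemma B.1 gives $\mathbb EM_T\le3n(n-1)Te^{-2aT}/\delta$. Among any $j\ge1$ distinct rounds, one has index at least $j$. Hence
$$e^{aM}\le1+\sum_{T\ge1}e^{aT}M_T,$$
and this remains true if $M$ is $0$ or infinite. Since $\sum_{T\ge1}Te^{-aT}=(2\sinh(a/2))^{-2}\le a^{-2}$, Jensen's inequality gives
$$e^{a\mathbb EM}\le\mathbb Ee^{aM}\le1+\frac{3n(n-1)}{a^2\delta}\le\frac{3n^2}{a^2\delta}.\tag{5}$$

Combining (3), (4) and (5), we obtain
$$\mathbb E\,T_{\rm PIRATE}\le2+\frac{14}{c}\ln\frac{588n^2}{c^2\delta}\le\frac{28}{c}\ln\frac{27n}{c\sqrt\delta},$$
where the last step uses $c\le1$ and $588e^{1/7}<27^2$. This proves Theorem 4.2. In particular, PIRATE stops almost surely. By (3) and (4), its output is wrong with probability less than $\delta$, which proves Theorem 4.1. $\square$

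### B.3. Proof of Theorem 4.3

*The instance.* Let $\xi$ have items $[\![n]\!]$, labeling $e$, full-ranking feedback, and
$$\rho(\pi)\propto\phi^{\operatorname{inv}(\pi)},\qquad \phi=\frac{1-\sqrt c}{1+\sqrt c}\in(0,1).$$
Suppose $l<m$ and $\pi(l)<\pi(m)$, and exchange these two values. The pair $\{l,m\}$ becomes an inversion. For $j\notin[\![l,m]\!]$, the number of inversions among $\{j,l\}$ and $\{j,m\}$ is unchanged. For $l<j<m$, neither pair can cease to be an inversion. So $\operatorname{inv}$ increases, and it increases by exactly one if $m=l+1$.

It follows that $\xi\in\mathcal E$ and $p_{l+1,l}=\phi\,p_{l,l+1}$. These two probabilities sum to one, so $c_{l,l+1}=\big(\frac{1-\phi}{1+\phi}\big)^2=c$. In (1), the term indexed by $m$ is at least $c_{m-1,m}=c$, and the term indexed by $m=2$ equals $c_{1,2}$. Hence $c_k^*=c$.

*The alternative.* Let $\xi'\in\mathcal E$ be the same instance with labeling $\tau_{1,2}$. Its target begins with item $2$. An observation is a full ranking $\sigma\in S_n$, with probability $P(\sigma)=\rho(\sigma)$ under $\xi$ and $Q(\sigma)=\rho(\sigma\circ\tau_{1,2})$ under $\xi'$. The ratio $P(\sigma)/Q(\sigma)$ is $1/\phi$ if $\sigma(1)<\sigma(2)$ and $\phi$ otherwise. Since $c\le1/2$,
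$$\sum_\sigma\frac{P(\sigma)^2}{Q(\sigma)}=\frac{\phi^{-1}+\phi^2}{1+\phi}=\frac{1+3c}{1-c}\le1+4c+8c^2\le e^{4c}.\tag{6}$$

*The bound.* Put $S=S_\xi^{(\delta)}(\mathrm{Alg})$. We may assume $S<\infty$ and $\delta<1/4$, as the claim is otherwise trivial. Let $T=\lfloor4S\rfloor$. Let $A\subseteq S_n^T$ be the set of observation sequences on which Alg stops by round $T$ and returns $(1,\dots,k)$.

Markov's inequality and correctness on $\xi$ give $P^{\otimes T}(A)\ge1-\frac14-\delta\ge\frac12$. Correctness on $\xi'$ gives $Q^{\otimes T}(A)\le\delta$. By Cauchy–Schwarz and (6),
$$\frac14\le P^{\otimes T}(A)^2\le Q^{\otimes T}(A)\Big(\sum_\sigma\frac{P(\sigma)^2}{Q(\sigma)}\Big)^T\le\delta e^{4cT}\le\delta e^{16cS}.$$
Taking logarithms gives $S\ge\frac1{16c}\ln\frac1{4\delta}$. $\square$
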